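# An elementary proof of the strong consistency rate of relative error regression for censored functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fetitah, Attouch, Khardani and Righi (2021) obtained a pointwise almost sure rate for the kernel estimator of the relative error regression. In their model the covariate is functional, the data are α-mixing at a polynomial rate, and a bounded positive response is subject to independent right censoring. We give a self-contained proof of this theorem under their smoothness, inverse moment and small ball assumptions, and obtain the same rate in the stronger almost complete sense. The censored estimator is compared directly with the estimator based on the uncensored sample. Censoring and dependence are then both controlled by one elementary consequence of Markov's inequality. The proof uses no limit theorem for the Kaplan-Meier estimator, no Fuk-Nagaev inequality and no coupling.

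**Keywords:** Almost complete convergence · α-mixing · Functional data · Kaplan-Meier weights · Redistribution to the right · Relative error.

**Mathematics Subject Classification:** Primary 62G20 · Secondary 62N01, 60E15.

## 1. Introduction

Many prediction problems involve a covariate that is a curve, such as a daily record of temperatures. Ramsay and Silverman (2005) give a general account of such data, and Ferraty and Vieu (2006) develop the kernel methods, including those for mixing sequences.

For a positive response, it is often natural to measure the prediction error relative to the size of the response. Park and Stefanski (1998) identified the best predictor for this loss as a ratio of conditional inverse moments. Jones et al. (2008) estimated it by kernel smoothing, and Demongeot et al. (2016) treated functional covariates.

Under right censoring and mixing, Guessoum and Ould Saïd (2010) studied classical kernel regression, Leulmi et al. (2022) functional local linear regression, and Khardani et al. (2024) relative error prediction. The estimator considered here was studied by Fetitah et al. (2020) for independent data and by Fetitah et al. (2021) for mixing data. The main result of the latter paper, its Theorem 3.2, is an almost sure rate of convergence.

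The only proof of that theorem known to us is the original one. It introduces a pseudo-estimator weighted by the true censoring distribution, and then relies on two substantial results.

- The first is an iterated logarithm bound for the effect of estimating the censoring distribution, for which the reader is referred to the independent case. Uniform laws of this kind for the Kaplan-Meier estimator are delicate near the right endpoint; see Giné and Guillou (1999).
- The second is the Fuk-Nagaev inequality of Rio (2000), whose proof rests on a coupling theorem.

We prove the theorem without the pseudo-estimator and without either result. Once the responses are fixed, the next individual to be censored is, by symmetry, uniform among those at risk. The passage from unit weights to Kaplan-Meier weights is therefore, apart from its last steps, a finite martingale, whatever the dependence among the responses. We never need to show that the Kaplan-Meier estimator converges. An exponential inequality with a three-line proof controls this martingale, and the same inequality controls the uncensored mixing sum. The asymptotic normality result of Fetitah et al. (2021) is a separate statement and is not considered here.

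Several ingredients come from earlier work. Redistribution of mass to the right is due to Efron (1967), and Mauro (1985) studied Kaplan-Meier integrals combinatorially. Writing a weighted mean as a complete-data mean plus a censoring martingale goes back to Robins and Rotnitzky (1992); see also Bang and Tsiatis (2000). Li and Small (2021) use a discrete martingale with fixed event times for the logrank test. The closest result to our Proposition 3.4 is the Bernstein inequality of Goldberg (2019). It requires independent data and a positive probability of being at risk at the right endpoint, and so does not apply here.

Our exponential inequality is a form of the argument of Freedman (1975), as in Beygelzimer et al. (2011). The use of martingales on alternate blocks in place of coupling appears in Dedecker and Merlevède (2016). The variance bound uses the separation of short and long lags of Masry (1986), as the original proof does.

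Section 2 describes the model and the estimator, and Section 3 contains the assumptions and results. All proofs are in the Appendix.

## 2. Model

### 2.1 Background

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence, where $X_i$ lies in a semi-metric space $(\mathcal F,d)$ and $Y_i>0$. Write $(X,Y)$ for a generic pair. The value of $\theta$ minimizing $\mathbb E[(Y-\theta)^2/Y^2\mid X=x]$ is

$$r(x)=\frac{g_1(x)}{g_2(x)},\qquad g_l(x)=\mathbb E[Y^{-l}\mid X=x].$$

Fix $x\in\mathcal F$, a kernel $K$ and deterministic bandwidths $h=h_n>0$, and put $K_i=K(d(x,X_i)/h)$. Without censoring, $g_l(x)$ would be estimated by

$$\widehat g_l(x)=\frac1{n\mathbb E K_1}\sum_{i=1}^nK_iY_i^{-l}.$$

### 2.2 Construction of the estimator

The censoring times $C_i$ are independent with a common continuous distribution function $G$, and $\bar G=1-G$. One observes $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. As in Fetitah et al. (2021), the distribution function $F$ of $Y$ is continuous and its right endpoint $\tau_F$ satisfies

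$$\tau_F<\infty,\qquad \gamma:=\bar G(\tau_F)>0. \tag{1}$$

Let $T_{(1)}\le\dots\le T_{(n)}$ be the ordered observations, with indicators $\delta_{(i)}$. The Kaplan-Meier estimator of $\bar G$ is

$$\bar G_n(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),\qquad t\le T_{(n)}.$$

Define the weights $\omega_i=1/\bar G_n(T_i)$ if $\delta_i=1$, and $\omega_i=0$ otherwise. The estimator of $r(x)$ is

$$\widetilde r_n(x)=\frac{\widetilde g_{1,n}(x)}{\widetilde g_{2,n}(x)},\qquad \widetilde g_{l,n}(x)=\frac1{n\mathbb EK_1}\sum_{i=1}^n\omega_iK_iY_i^{-l},$$

with $0/0=0$. It depends only on the observed data, because $Y_i=T_i$ whenever $\omega_i\neq0$.

## 3. Assumptions and main results

### 3.1 General context

We write $\mathcal N_x$ for a fixed neighborhood of $x$, $B(x,h)$ for the closed ball, and $\varphi_x(h)=\mathbb P(X\in B(x,h))$. The letters $c,c'$ denote positive constants that do not depend on $n$ and may change from line to line. The mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $j\ge1$, $E\in\sigma((X_i,Y_i):i\le j)$ and $E'\in\sigma((X_i,Y_i):i\ge j+k)$.

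**Definition 3.1** We write $V_n=O_{\rm ACC}(v_n)$, and call the bound almost complete, if $\sum_n\mathbb P(|V_n|>cv_n)<\infty$ for some $c$. By the Borel-Cantelli lemma, this implies the almost sure bound $V_n=O_{\rm AS}(v_n)$.

### 3.2 Asymptotic consistency

The assumptions are numbered as in Fetitah et al. (2021).

- **(H1)** $\varphi_x(h)>0$ for every $h>0$.
- **(H2)** For $l=1,2$, there is $k_l>0$ such that $|g_l(z)-g_l(x)|\le c\,d(x,z)^{k_l}$ for $z\in\mathcal N_x$.
- **(H3)** $c\,\mathbb 1_{[0,1]}\le K\le c'\,\mathbb 1_{[0,1]}$.
- **(H4)** $h\to0$ and $\log n/(n\varphi_x(h))\to0$.
- **(H5)** For each $m\ge2$, $\mathbb E[Y^{-m}\mid X=z]\le c_m<\infty$ for $z\in\mathcal N_x$.
- **(H6)** $\alpha(k)=O(k^{-a})$, and $(C_i)_{i\ge1}$ is independent of $(X_i,Y_i)_{i\ge1}$.
- **(H7)** $\sup_{i\ne j}\mathbb P\big(X_i\in B(x,h),\,X_j\in B(x,h)\big)=O\big(\varphi_x(h)^{1+1/a}n^{-1/a}\big)$.
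- **(H8)** $a>2$, and $\varphi_x(h)\ge c\,n^{\frac{3-a}{a+1}+\eta}$ for some $\eta>0$.

**Theorem 3.2** In the model of Section 2, under (H1)-(H8),

$$|\widetilde r_n(x)-r(x)|=O(h^{k_1})+O(h^{k_2})+O_{\rm ACC}\left(\sqrt{\frac{\log n}{n\varphi_x(h)}}\right).$$

In particular, the same bound holds with $O_{\rm AS}$ in place of $O_{\rm ACC}$.

**Remark 3.3** The last assertion contains Theorem 3.2 of Fetitah et al. (2021). That paper also assumes that $K$ is Lipschitz, that the $k_l$ are integers, that $\mathbb E[Y_i^{-1}Y_j^{-2}\mid X_i,X_j]$ is bounded, and that $\varphi_x(h)\le c'n^{1/(1-a)}$. We use none of these conditions.

We have written (H3) and (H5) in the form in which the original proof uses them. The kernel bounds hold on the closed support, so that $\mathbb EK_1$ has order $\varphi_x(h)$. The moment bounds hold near $x$, since a conditional moment at a single point of probability zero places no restriction on the distribution.

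### 3.3 Concentration of the Kaplan-Meier weights

Censoring enters the proof only through the following inequality, in which the responses are arbitrary numbers and may have ties.

**Proposition 3.4** Let $C_1,\dots,C_n$ be independent with a continuous distribution function $G$ satisfying (1). Fix $y_1,\dots,y_n\in(0,\tau_F]$ and $b_1,\dots,b_n\in[0,1]$, and form the weights $\omega_i$ with $Y_i=y_i$. For every $u\ge1$, with probability at least $1-4e^{-u}$,

$$\Big|\sum_{i=1}^n(\omega_i-1)b_i\Big|\le\frac{10}{\gamma}e^{20/\gamma}\Big(u+\sum_{i=1}^nb_i^2\Big).$$

## Conclusions

Under (1) and (H1)-(H8), the rate for the censored estimator follows from the rate for complete data and a symmetry of the censoring times. The mixing assumption is used only for the complete data. Since Proposition 3.4 involves neither the covariate nor the loss function, it is also available for other Kaplan-Meier weighted sums under the same censoring model. Its constant is large, and we have not tried to optimize it.

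## Appendix

Throughout, $n$ is large, and we abbreviate

$$\varphi=\varphi_x(h),\qquad \varepsilon=\sqrt{\frac{\log n}{n\varphi}},\qquad Z_i=K_iY_i^{-l},$$

where $l\in\{1,2,4\}$. Assumptions (H3)-(H5) and (H8) give, for each integer $m\geq1$,

$$c\varphi\le\mathbb EK_1\le c'\varphi,\qquad \mathbb EZ_1^m=O(\varphi),\qquad n\varphi\ge c\,n^{\frac4{a+1}+\eta}. \tag{2}$$

For $l=m=1$, the moment bound uses $Y^{-1}\le1+Y^{-2}$.

### Proof of Theorem 3.2

For $l=1,2$, we omit the argument $x$ and write

$$\widetilde g_{l,n}-g_l=(\mathbb E\widehat g_l-g_l)+(\widehat g_l-\mathbb E\widehat g_l)+(\widetilde g_{l,n}-\widehat g_l).$$

The first term equals $\mathbb E[K_1(g_l(X_1)-g_l(x))]/\mathbb EK_1$, which is $O(h^{k_l})$ by (H2). The other two terms are the subject of the following lemmas.

**Lemma A.1** Under the assumptions of Theorem 3.2, $\widehat g_l-\mathbb E\widehat g_l=O_{\rm ACC}(\varepsilon)$ for $l\in\{1,2,4\}$.

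**Lemma A.2** Under the assumptions of Theorem 3.2, $\widetilde g_{l,n}-\widehat g_l=O_{\rm ACC}(\varepsilon)$ for $l\in\{1,2\}$.

Since $g_2\ge\tau_F^{-2}>0$ and $h,\varepsilon\to0$, these bounds imply that $\widetilde g_{2,n}\ge g_2/2$ outside events whose probabilities are summable in $n$. The theorem then follows from

$$\widetilde r_n-r=\frac{(\widetilde g_{1,n}-g_1)-r\,(\widetilde g_{2,n}-g_2)}{\widetilde g_{2,n}}.\qquad\square$$

The remaining proofs share one tool.

**Lemma A.3** Let $\xi_1,\dots,\xi_\nu$ be adapted to a filtration $(\mathcal G_k)_{k\ge0}$, with $|\xi_k|\le1$. For $u>0$, with probability at least $1-e^{-u}$,

$$\sum_k\xi_k\le u+\sum_k\mathbb E[\xi_k+\xi_k^2\mid\mathcal G_{k-1}].$$

*Proof.* Let $v_k=\mathbb E[\xi_k+\xi_k^2\mid\mathcal G_{k-1}]$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E[e^{\xi_k}\mid\mathcal G_{k-1}]\le1+v_k\le e^{v_k}$. Successive conditioning gives $\mathbb E\exp\big(\sum_k(\xi_k-v_k)\big)\le1$, and Markov's inequality concludes. $\square$

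### Proof of Lemma A.1

We use mixing through a classical bound (Ibragimov, 1962). Suppose that $U,U'\in[0,1]$ are functions of the pairs with indices at most $j$ and at least $j+k$, respectively. Then

$$\operatorname{Cov}(U,U')=\int_0^1\!\!\int_0^1\operatorname{Cov}(\mathbb 1_{\{U>s\}},\mathbb 1_{\{U'>t\}})\,ds\,dt\le\alpha(k). \tag{3}$$

*Truncation.* Put $M=n^\rho$ with $\rho=\min\{\eta/8,\,(a-2)/(2a^2)\}$, and let $U_i=Z_i\wedge M$. Using (2) with $\rho(m-1)\ge3$, we get

$$\mathbb P\big(\max_{i\le n}Z_i>M\big)\le\frac{n\mathbb EZ_1^m}{M^m}\le \frac c{n^2},\qquad n\mathbb E(Z_1-U_1)\le\frac{n\mathbb EZ_1^m}{M^{m-1}}\le \frac c{n^2}.$$

As $\mathbb EK_1\ge c\varphi$ and $\log n=n\varphi\varepsilon^2$, it therefore suffices to prove

$$\varepsilon\sum_{i=1}^n(U_i-\mathbb EU_i)=O_{\rm ACC}(\log n). \tag{4}$$

*Variance.* Let $p=\varphi^{1+1/a}n^{-1/a}$. By (H7), $\operatorname{Cov}(U_i,U_{i+k})\le\mathbb E[U_iU_{i+k}]\le cM^2p$. By (3), this covariance is also at most $cM^2k^{-a}$. Moreover,

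$$\sum_{k\ge1}\min(p,k^{-a})\le\int_0^\infty\min(p,t^{-a})\,dt=c\,p^{1-1/a}=c\,\varphi\,(n\varphi)^{-1/a^2}n^{-(a-2)/a^2}\le\frac{c\varphi}{M^2}.$$

Since $\mathbb EU_1^2\le c\varphi$, a sum of $s$ consecutive $U_i$ has variance at most $cs\varphi$.

*Blocks.* Let $q=\lfloor1/(\varepsilon M)\rfloor$. By (2), $n^{2/(a+1)+\eta/4}\le q\le n$. Cut $\{1,\dots,n\}$ into at most $2n/q$ consecutive blocks $I_j$ of length $q$, the last possibly shorter, and put

$$\xi_j=\varepsilon\sum_{i\in I_j}(U_i-\mathbb EU_i).$$

Then $|\xi_j|\le1$, $\mathbb E\xi_j=0$ and $\sum_j\mathbb E\xi_j^2\le c\varepsilon^2n\varphi=c\log n$.

Let $\mathcal H_j$ be the σ-field generated by the pairs in the first $j$ blocks, trivial for $j\le0$, and set

$$\Delta_j=\mathbb E[\xi_j+\xi_j^2\mid\mathcal H_{j-2}]-\mathbb E\xi_j^2.$$

As $\xi_j+\xi_j^2\in[-1,2]$, inequality (3) gives

$$\mathbb E\Delta_j^+=\operatorname{Cov}\big(\mathbb 1_{\{\Delta_j>0\}},\,\xi_j+\xi_j^2\big)\le3\alpha(q).$$

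Hence, by Markov's inequality,

$$\mathbb P\Big(\sum_j\Delta_j^+>1\Big)\le c\,nq^{-a-1}\le c\,n^{-1-\eta(a+1)/4}.$$

Apply Lemma A.3 with $u=2\log n$, once to the odd blocks and once to the even blocks. Outside events of summable probability,

$$\sum_j\xi_j\le4\log n+\sum_j\mathbb E\xi_j^2+\sum_j\Delta_j^+\le c\log n.$$

The same argument applies to $-\xi_j$, which proves (4). $\square$

### Proof of Lemma A.2

Let $b_i=\min(\varepsilon Z_i,1)$. By (2), $\varepsilon$ is bounded by a negative power of $n$, so $\mathbb P(\max_{i\le n}\varepsilon Z_i>1)\le n\varepsilon^m\mathbb EZ_1^m$ is summable for large $m$. Outside these events, $b_i=\varepsilon Z_i$ for all $i\le n$. Also, $\widehat g_{2l}=O_{\rm ACC}(1)$ by (2) and Lemma A.1, so

$$\sum_ib_i^2\le c\,\varepsilon^2\sum_iK_iY_i^{-2l}\le c\,\widehat g_{2l}\log n=O_{\rm ACC}(\log n).$$

By (H6), we may condition on $(X_i,Y_i)_{i\le n}$ and apply Proposition 3.4 with $u=2\log n$. This gives

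$$\varepsilon\sum_i(\omega_i-1)Z_i=O_{\rm ACC}(\log n).$$

Dividing by $\varepsilon n\mathbb EK_1\ge c\varepsilon n\varphi$ finishes the proof. $\square$

### Proof of Proposition 3.4

Almost surely, the $C_i$ differ from each other and from all the $y_j$. Let $t_1<\dots<t_N$ be the censored values among the $T_i$, and let $J_k$ be the index censored at $t_k$. Let $A_k=\{i:T_i\ge t_k\}$ be the risk set and $R_k$ its size. For $k>N$, put $A_k=\emptyset$ and $R_k=J_k=0$. Note that $A_{k+1}\subset A_k\setminus\{J_k\}$.

*Redistribution.* Give each index mass one. At step $k\le N$, share the mass of $J_k$ equally among the other members of $A_k$, or discard it if there are none. When $R_k\ge2$, each of these members then has mass

$$w_k=\prod_{j\le k}\frac{R_j}{R_j-1},\qquad w_0=1.$$

Since $\bar G_n(T_i)=\prod_{k:\,i\in A_k}(1-1/R_k)$, the final mass of $i$ is $\omega_i$. Thus the total $\sum_i(\text{mass of }i)\,b_i$ moves from $\sum_ib_i$ to $\sum_i\omega_ib_i$. When $R_k\ge2$, we have $w_k-w_{k-1}=w_k/R_k$, so step $k$ changes this total by

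$$D_k=w_k\Big(\frac1{R_k}\sum_{i\in A_k}b_i-b_{J_k}\Big).$$

*Symmetry.* Let $\mathcal G_{k-1}=\sigma(A_1,J_1,\dots,A_{k-1},J_{k-1},A_k)$. Fix one of the finitely many values of this history, and two indices $i,j\in A_k$. If the history occurs and $J_k=i$, then $C_i=t_k$, while $C_j$, $y_i$ and $y_j$ all exceed $t_k$. Exchanging $C_i$ and $C_j$ therefore leaves the history unchanged and makes $J_k=j$. The exchange preserves probability. Hence, given $\mathcal G_{k-1}$, the index $J_k$ is uniform on $A_k$ whenever this set is nonempty.

*Size of the masses.* Put $L=\lceil8u/\gamma\rceil$ and $W=e^{20/\gamma}$. The steps with $R_k>L$ form an initial segment $1,\dots,\kappa$, possibly empty. We claim that, with probability at least $1-2e^{-u}$,

$$\sum_{k\le\kappa}\frac1{R_k}\le\frac{10}\gamma,\qquad\text{and hence}\qquad w_\kappa\le\exp\Big(\sum_{k\le\kappa}\frac2{R_k}\Big)\le W. \tag{5}$$

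If $n\le L$, then $\kappa=0$ and the claim is trivial. Otherwise, fix a set $S$ of $L$ indices with the largest $y_i$, and let $V$ be the number of $i\in S$ with $C_i>\tau_F$. For $k\le\kappa$, the set $A_k$ contains some $j\notin S$, so $t_k\le y_j\le y_i\le\tau_F$ for every $i\in S$. It follows that $|A_k\cap S|\ge V$.

For adapted events $E_k$, Lemma A.3 with $\xi_k=-\frac12\mathbb 1_{E_k}$ shows that the sum of their conditional probabilities is at most $2\sum_k\mathbb 1_{E_k}+4u$, with probability at least $1-e^{-u}$. Apply this first to the independent events $\{C_i>\tau_F\}$, $i\in S$. Then apply it to the events $\{J_k\in S\}$, $k\le n$, of which at most $L$ occur. We obtain

$$\gamma L\le2V+4u,\qquad \sum_{k\le\kappa}\frac V{R_k}\le2L+4u.$$

As $4u\le\gamma L/2$, the first inequality gives $V\ge\gamma L/4$, and the right side of the second is at most $5L/2$. This proves (5).

*Conclusion.* For $k\le n$, define $\xi_k=D_k/W$ on the event $\{R_k>L,\ w_k\le W\}\in\mathcal G_{k-1}$, and $\xi_k=0$ elsewhere. Then $|\xi_k|\le1$. By the uniformity of $J_k$, the variable $\xi_k$ has conditional mean zero, and on that event its conditional variance is at most $\sum_ib_i^2/R_k$. Apply Lemma A.3 to $\xi_k$ and to $-\xi_k$. With probability at least $1-4e^{-u}$, both resulting bounds hold together with (5), and then

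$$\Big|\sum_{k\le\kappa}D_k\Big|=W\Big|\sum_{k\le n}\xi_k\Big|\le W\Big(u+\frac{10}\gamma\sum_ib_i^2\Big).$$

The later steps involve only the members of $A_{\kappa+1}$. Their combined mass is at most $LW$ and never increases, so these steps change the total by at most $LW\le9uW/\gamma$. Adding the two bounds proves the proposition. $\square$
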